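# THE CLIENT CAPACITY OF GRADIENT-BASED INFERENCE IN DECENTRALIZED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

This paper determines how many clients can join a decentralized federated M-estimation without a loss of statistical efficiency. Each of $K$ clients receives $T$ observations, evaluates one gradient per observation and communicates only with its neighbors. One global aggregation is allowed at the end. The parameter has a fixed dimension, the risks are smooth and strongly convex, the gradient noise has moments of all orders, and $K$ is at most polynomial in $T$.

For heterogeneous clients placed at random on any connected network, we give a necessary and sufficient condition for an efficient estimator to exist. It depends on the network only through the sizes of its balls, and it can hold when every client hears from a vanishing fraction of the others. Under the condition, an explicit estimator with messages of bounded dimension is efficient and yields valid confidence regions. We also give upper and lower bounds on the minimax rate that agree up to constants and a constant rescaling of the radius of the balls. If the placement is arbitrary and the heterogeneity does not vanish, efficiency on a vertex-transitive network is possible exactly when the diameter is $o(T)$.

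*Key words and phrases.* Decentralized estimation, federated learning, heterogeneity, minimax rate, statistical efficiency, volume growth.

## 1. Introduction

Stochastic gradient descent (SGD) uses each observation once, through a single gradient. On one machine this costs nothing asymptotically: the averaged iterate has the same limit distribution as the full-sample M-estimator (Polyak and Juditsky (1992)), and confidence regions can be built online (Chen et al. (2020)).

With $K$ clients holding $T$ observations each, efficiency depends on how fast $K$ grows. Averaging the local M-estimators is efficient for $K=o(T)$ (Zhang, Duchi and Wainwright (2013)). Larger $K$ is allowed if a server synchronizes the clients repeatedly (Jordan, Lee and Yang (2019)). In decentralized federated learning (DFL), however, the clients exchange information only along the edges of a network (Lian et al. (2017)).

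Gu and Chen (2024) studied inference for DFL with diverging $K$, using $T$ decentralized steps followed by one global synchronization. Under a spectral gap bounded away from zero, they obtained efficiency for $K=o(T^{2\alpha-1})$ by averaging iterates with step sizes of order $t^{-\alpha}$, and for $K=o(T)$ by a one-step correction. For a gap of order $K^{-q}$ their condition is $K=o(T^{1/(6q+1)})$. They left open how far better algorithms could relax these restrictions.

Later work has refined the analysis of decentralized SGD. Bonnerjee, Karmakar and Wu (2025) gave Berry–Esseen bounds, Versini, Mangold and Dieuleveut (2026) expanded and extrapolated the bias, and Li, Lei and Wu (2026) studied intervals based on one client's iterate. Vogels, Hendrikx and Jaggi (2022) and Takezawa, Koloskova and Stich (2026) obtained optimization bounds with a finer dependence on the topology. These results concern particular algorithms, and do not tell when efficient inference is impossible.

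This paper answers that question for all algorithms that evaluate one gradient per observation. We assume a fixed dimension, strongly convex risks whose gradients have smoothness $s\ge2$, noise with all moments, and polynomially many clients. Let $N=KT$, let $\delta$ measure the heterogeneity, and let $V_k$ be the number of clients within distance $\gamma T$ of client $k$. For randomly placed clients on any connected network, efficient estimation is possible if and only if, for every $\gamma>0$,

$$
\frac1{TV_k}+\delta^2\Big(\frac1{V_k}-\frac1K\Big)=o(N^{-1/s})\quad\text{for all but }o(K)\text{ clients}.
$$

For arbitrary placement and fixed $\delta>0$ on a vertex-transitive network, the exact condition is that the diameter be $o(T)$. Table 1 gives the resulting thresholds on a torus, where the sufficient condition of Gu and Chen (2024) is $K=o(T^{D/(D+12)})$.

TABLE 1. *Necessary and sufficient conditions for efficiency on the $D$-dimensional torus, with Lipschitz Hessians ($s=2$)*

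| Clients | Condition |
|---|---|
| Common minimizer ($\delta=0$), random placement | $K=o(T^{2D+1})$ |
| Fixed $\delta>0$, random placement | $K=o(T^{2D-1})$ |
| Fixed $\delta>0$, arbitrary placement | $K=o(T^{D})$ |

The reason is that an efficient algorithm must evaluate almost all its gradients within $o(N^{-1/(2s)})$ of the true parameter, and each client must find that neighborhood from the data that can reach it in time. When the clients cannot do so, the minimax rate takes a nonparametric form.

Several earlier ideas are used. Lower bounds from the finite speed of information appear in Scaman et al. (2017). Berthier, Bach and Gaillard (2020) studied the averaging of independent values before a network has mixed. Local perturbations of a strongly convex function were used by Duchi, Ruan and Yun (2018) for batched optimization. Salehkaleybar, Sharifnassab and Golestani (2021) aligned clients by rounding local estimates to a grid, and found dimension-dependent one-shot rates. Those rates come from a bit constraint, which our lower bounds do not impose.

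Section 2 describes the framework, and Section 3 analyzes estimation at a single client. Sections 4 and 5 establish the sufficiency and the necessity of the condition. Section 6 gives the minimax rate, Section 7 treats arbitrary placement, and Section 8 is a discussion. All proofs are in the Supplementary Material that follows.

## 2. Preliminaries

Client $k$ has a loss $f_k$ and i.i.d. observations $\xi_1^k,\dots,\xi_T^k$, independent across clients. Its risk is $F_k(\theta)=\mathrm Ef_k(\theta;\xi^k)$ for $\theta\in\mathbb R^d$. The parameter of interest is the minimizer $\theta^*$ of $F=K^{-1}\sum_kF_k$. Write $\varepsilon_k(\theta;\xi)=\nabla f_k(\theta;\xi)-\nabla F_k(\theta)$ and

$$
H=\nabla^2F(\theta^*),\qquad S=\frac1K\sum_k\operatorname{Cov}\varepsilon_k(\theta^*;\xi^k),\qquad\Sigma=H^{-1}SH^{-1}.
$$

Limits are taken as $T\to\infty$. The network, $K$, the clients and $\delta\in[0,1]$ may depend on $T$. The dimension $d$, the integer $s\ge2$ and the other constants in the assumptions are fixed. Generic constants $c,C$, and those implied by $\lesssim$, may depend on the fixed quantities and on the order of the moment being bounded.

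### 2.1. The connection network

The clients occupy the nodes of an undirected graph. Let $B_k(R)$ be the set of nodes within distance $R$ of node $k$, let $V_k(R)=|B_k(R)|$, and define

$$
r_k(R)^2=\frac1{TV_k(R)}+\delta^2\Big(\frac1{V_k(R)}-\frac1K\Big).\tag{1}
$$

This quantity is nonincreasing in $R$.

ASSUMPTION 2.1. The graph is connected, and $K\le T^A$ for a constant $A$.

An *instance* is a list of $K$ losses and distributions. Except in Section 7, the list is assigned to the nodes by a uniformly random permutation, and probabilities include this *random placement*. It arises, for example, when the clients are sampled from a population independently of the network. The quantities $\theta^*$, $H$ and $S$ do not depend on the placement.

### 2.2. One-pass algorithms

At step $t$, client $k$ chooses a query point $X_t^k$, observes $Y_t^k=\nabla f_k(X_t^k;\xi_t^k)$, and sends messages of any length to its neighbors. Its choices may depend on its past gradients, the messages it has received and a common random seed. After step $T$, the estimator $\hat\theta$ is any function of the seed and all the pairs $(X_t^k,Y_t^k)$. The algorithm may use the graph, $T$, $\delta$ and the fixed constants.

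This class contains the DFL algorithm with any step sizes and local updates, and its usual momentum, exact diffusion and gradient tracking variants. It also contains one-step corrections whose Hessian is estimated from gradients.

### 2.3. The model and efficiency

ASSUMPTION 2.2. Each risk satisfies $\mu I\preceq\nabla^2F_k\preceq LI$ on $\mathbb R^d$, and the derivatives of $\nabla F_k$ of orders $1,\dots,s-1$ are $L$-Lipschitz. Moreover, $\|\theta^*\|\le1$ and $\max_k\|\nabla F_k(\theta^*)\|\le\delta$.

ASSUMPTION 2.3. The noise has mean zero, $S\succeq\mu I$, and for all $k$, $\theta$ and $p\ge2$,

$$
\|\varepsilon_k(\theta;\xi^k)\|_{L^p}\le L_p(1+\|\theta\|),\qquad
\mathrm E\|\varepsilon_k(\theta;\xi^k)-\varepsilon_k(\theta^*;\xi^k)\|^2\le L(\|\theta-\theta^*\|+\|\theta-\theta^*\|^2).
$$

We take $0<\mu\le1/2$, and take $L$ and $L_p$ large enough to admit the Gaussian examples below. The sample losses need not be twice differentiable. Assumptions 2.1–2.3 are in force unless stated otherwise.

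An algorithm is *efficient* if, for every sequence of instances,

$$
\sqrt N\,\Sigma^{-1/2}(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,I).\tag{2}
$$

Here $\Sigma$ is the sandwich covariance of the full-sample M-estimator, the benchmark used by Gu and Chen (2024).

## 3. Nonasymptotic analysis of local estimation

We first show that (1) is the accuracy with which client $k$ can locate $\theta^*$. The lower bounds use the *location instances*

$$
f_k(\theta;\xi)=\tfrac12\|\theta-\xi\|^2,\qquad\xi^k\sim\mathcal N(m_k,I),
$$

for which $\theta^*=\bar m=K^{-1}\sum_km_k$. Let $\mathcal M$ be the set of $m=(m_1,\dots,m_K)$ with $\|\bar m\|\le1/2$ and $\max_k\|m_k-\bar m\|\le\delta$.

**THEOREM 1.** *(i) There is a constant $C_0$ such that the following holds for large $T$ and every integer $n\in[T^{0.9},T/C_0]$. In $C_0n$ steps, with at most $d+1$ numbers per message, every client can obtain a pilot estimate $z_k$ satisfying, for all $p\ge2$,*

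$$
\|z_k-\theta^*\|_{L^p}\lesssim\min\{(T/n)^{1/2}r_k(n),\ n^{-1/2}\}.\tag{3}
$$

*(ii) On any graph, without Assumption 2.1, there is a prior on $\mathcal M$ under which every algorithm satisfies, for all $k$, $t\le T$ and $h>0$,*

$$
\mathrm P(\|X_t^k-\bar m\|\le h)\le C\{h/r_k(t)\}^d.\tag{4}
$$

REMARK. The first term of (1) is the sampling variance of the observations in the ball. The second is the variance from seeing only $V_k$ of the $K$ clients. Both bounds hold client by client, with no regularity condition on the graph.

## 4. An efficient estimator and its confidence regions

The central condition of the paper is

$$
\frac1K\sum_{k=1}^K\min\{1,\ N^{1/s}r_k(\gamma T)^2\}\longrightarrow0\qquad\text{for every }\gamma>0.\tag{V}
$$

Condition (V) allows $o(K)$ clients to be poorly connected. They cannot simply be discarded, because omitting a fraction $\phi$ of the clients can move the target by $\delta\sqrt{\phi/K}$, which may far exceed $N^{-1/2}$. We therefore estimate the gradient at two resolutions.

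### 4.1. Polynomial fits and the coarse correction

Let $\mathcal A=\{a\in\mathbb Z_{\ge0}^d:\sum_ja_j\le s-1\}$ and $Q=|\mathcal A|$. Interpolation on $\mathcal A$ by polynomials of degree at most $s-1$ is unique; let $\ell_a$ be the Lagrange basis. The *fit with center $z$ and spacing $h$* is

$$
P(\theta)=\sum_{a\in\mathcal A}\ell_a\Big(\frac{\theta-z}h\Big)\bar Y_a,
$$

where $\bar Y_a$ is the average of a client's fresh gradients at $z+ha$.

Put $b=T^{-1/3}$ and draw $U$ uniformly from $[0,b)^d$ using the common seed. Each client rounds its pilot to the nearest point of $U+b\mathbb Z^d$. With probability tending to one, all clients obtain the same point. Client $k$ computes the *coarse fit* $P_k^\circ$ with this center and spacing $b$, using $n_k$ gradients at each point.

Given deterministic weights $w_k\ge0$ with sum one, and finer estimates $\hat g_k$ of $\nabla F_k$, we estimate $\nabla F$ by

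$$
\hat g=\sum_kw_k\hat g_k+\sum_k(K^{-1}-w_k)P_k^\circ.\tag{5}
$$

This has the form of the difference estimator of survey sampling (Särndal, Swensson and Wretman (1992)).

### 4.2. The estimator

Under (V), a diagonal argument gives $\gamma=\gamma_T\to0$ with $\gamma\ge T^{-1/20}$ such that

$$
\mathcal G=\{k:r_k(\gamma T)\le\gamma^3N^{-1/(2s)}\}
$$

contains at least $(1-\gamma)K$ clients. Set $n=\lceil\gamma T\rceil$, $h=\gamma N^{-1/(2s)}$, $\rho=\min(h,b)$ and $w_k=\mathbb 1\{k\in\mathcal G\}/|\mathcal G|$.

1. Compute the pilots of Theorem 1(i).
2. Compute the coarse fits, with $n_k=n$ for $k\in\mathcal G$ and $n_k=\lfloor T/(2Q)\rfloor$ otherwise.
3. For $k\in\mathcal G$, let $\hat g_k$ be the fit with center $z_k$ and spacing $h$. Use $n$ gradients for each $a\ne0$ and all the remaining $T-O(n)$ gradients for $a=0$. Let $\hat S_k$ be the sample covariance of the latter.
4. In one global aggregation, form the polynomial (5), $\bar z=\sum_kw_kz_k$ and $\hat S=\sum_kw_k\hat S_k$. Let $\hat\theta$ be the zero of $\hat g$ within distance $\rho/2$ of $\bar z$. If there is not exactly one, set $\hat\theta=\bar z$.

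Put $\hat H=\nabla\hat g(\hat\theta)$ and $\hat\Sigma=\hat H^{-1}\hat S\hat H^{-\top}$.

**THEOREM 2.** *Under Assumptions 2.1–2.3, random placement and condition (V),*

$$
\hat\theta-\theta^*=-H^{-1}\frac1N\sum_{k,t}\varepsilon_k(\theta^*;\xi_t^k)+o_p(N^{-1/2}).
$$

*Hence the algorithm is efficient. Moreover, $\hat\Sigma-\Sigma=o_p(1)$ and, for $\beta\in(0,1)$,*

$$
\mathrm P\big(N(\hat\theta-\theta^*)^\top\hat\Sigma^{-1}(\hat\theta-\theta^*)\le\chi^2_{d,\beta}\big)\to1-\beta,
$$

*where $\chi^2_{d,\beta}$ is the upper $\beta$ quantile of $\chi_d^2$.*

REMARK. Neighbors communicate only during the first $o(T)$ steps, and the final aggregation sums $dQ+d+d^2$ numbers per client. For $s=2$, the polynomial $\hat g$ is affine. Then $\hat\theta$ is a one-step estimator (Bickel (1975)) with a separate expansion point for each client and finite-difference slopes as in Venter (1967).

## 5. Necessity of the volume condition

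A pilot error of $o(N^{-1/4})$ is the familiar sufficient condition in one-step estimation. The next lemma shows that a one-pass algorithm cannot avoid it.

**LEMMA 1.** *If an algorithm is efficient, then for every $c>0$,*

$$
\inf_{m\in\mathcal M}\ \frac1N\sum_{k,t}\mathrm P_m\big(\|X_t^k-\bar m\|\le cN^{-1/(2s)}\big)\longrightarrow1.
$$

Combining the lemma with Theorems 1 and 2 gives the main result.

**THEOREM 3.** *Under Assumptions 2.1–2.3 and random placement, an efficient one-pass algorithm exists if and only if (V) holds. The necessity does not require Assumption 2.1.*

**COROLLARY 1.** *Under Assumptions 2.2–2.3 and random placement, the following hold.*

*(i) If $\delta=0$, then $K=o(T^{2s-1})$ suffices for efficiency on every connected graph.*

*(ii) On the $D$-dimensional torus with equal sides and fixed $D$, efficiency is possible if and only if $K=o(T^{s(D+1)-1})$ when $\delta=0$, and if and only if $K=o(T^{sD-1})$ when $\delta>0$ is fixed.*

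*(iii) On the graph with no edges, efficiency requires $K=o(T^{s-1})$, even if $\delta=0$.*

REMARK. For $s=2$, part (iii) shows that the split-and-conquer restriction $K=o(T)$ binds every one-pass algorithm without intermediate communication, however much is sent at the end. By part (i), connectedness alone raises it to $K=o(T^3)$ for clients with a common minimizer.

## 6. The minimax rate

Define the effective number of clients at resolution $h$ by

$$
K_{\rm eff}(h,R)=\sum_k\min\{1,(h/r_k(R))^d\},
$$

and let $h(R)$ be the unique positive solution of

$$
Th^{2s}K_{\rm eff}(h,R)=1.\tag{6}
$$

**THEOREM 4.** *Under Assumptions 2.1–2.3 and random placement, there are constants $c,c_0>0$ such that the following hold for large $T$.*

*(i) Every one-pass algorithm has an instance with $\mathrm P(\|\hat\theta-\theta^*\|\ge c\,h(T)^s)\ge1/4$.*

*(ii) For each fixed $\beta>0$, there are a constant $C_\beta$ and a one-pass algorithm with $\mathrm P(\|\hat\theta-\theta^*\|>C_\beta h(c_0T)^s)\le\beta$ on every instance.*

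*(iii) If each query also returns the sample Hessian, then (i) holds with the exponent $2s$ in (6) replaced by $2s-2$.*

Suppose that all the $r_k(T)$ and $r_k(c_0T)$ are of a common order $r$. Then the minimax rate is

$$
N^{-1/2}+(r^d/N)^{s/(2s+d)}.
$$

This applies to the torus with $K\ge2(2T+1)^D$, where $r^2\asymp T^{-D}(T^{-1}+\delta^2)$. The second term is the pointwise rate of nonparametric regression (Stone (1980)) for $N$ design points spread over a region of radius $r$. Unlike the estimator of Section 4, the one in part (ii) sends the recorded gradients to the final aggregation.

REMARK. Part (iii) covers one-step estimators with plug-in Hessians. In the situation above, it shows that $\sqrt N$-consistency still requires $r^2=O(N^{-(1-2/d)/s})$. Sample Hessians can therefore lower the exponent $1/s$ by at most the factor $1-2/d$.

## 7. Arbitrary placement of the clients

We now require (2) for every sequence of instances and every deterministic placement.

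**THEOREM 5.** *Let Assumptions 2.1–2.3 hold, and let $\delta>0$ be fixed.*

*(i) If the diameter is $o(T)$, the conclusions of Theorem 2 hold under arbitrary placement, with $\gamma$ chosen so that $\gamma T$ is at least the diameter.*

*(ii) If the graph is vertex-transitive and some one-pass algorithm is efficient under arbitrary placement, then the diameter is $o(T)$.*

REMARK. A symmetric connection matrix with spectral gap of order $K^{-q}$ forces the diameter to be $O(K^{q/2}\log K)$ (Chung, Faber and Manteuffel (1994)). Under our assumptions, $K^{q/2}\log K=o(T)$ is thus sufficient, in place of $K^{6q+1}=o(T)$. For $q=0$, every polynomial $K$ is allowed.

## 8. Discussion

For randomly placed clients, the capacity of a network for efficient one-pass inference is determined by the growth of its balls. The clients need only learn where to evaluate their gradients, and a small part of the network may be enough for that. Under arbitrary placement on a vertex-transitive graph, information must be able to cross the whole network.

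The lower bounds do not cover procedures that read raw observations or query one observation several times, and we have no upper bound matching Theorem 4(iii). The upper bounds use knowledge of the graph, and stronger moment and smoothness assumptions than those of Gu and Chen (2024). Growing dimension, superpolynomial $K$, and arbitrary placement on irregular graphs remain open.

## SUPPLEMENTARY MATERIAL

Stochastic orders are taken along an arbitrary sequence of instances, so they hold uniformly.

### S1. Proof of Theorem 1

**Part (i).** *Clusters.* Choose centers one at a time. Among the nodes at distance more than $2n$ from all earlier centers, take one with the largest $V_k(n)$. The balls of radius $n$ around the centers are disjoint, and each has a spanning tree of depth at most $n$. Every node $k$ is within distance $2n$ of a center. The earliest such center has a ball of size at least $V_k(n)$, because $k$ was still eligible when it was chosen.

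Fix one ball $B$ of size $M$. Let $g=M^{-1}\sum_{k\in B}\nabla F_k$, and let $\theta_B$ be its zero. Then $\|\theta_B-\theta^*\|\le\|g(\theta^*)\|/\mu$ and $\|\theta_B\|\le1+1/\mu$.

The vectors $\nabla F_k(\theta^*)$ sum to zero and have norm at most $\delta$. Apply Hoeffding's (1963) inequality for sampling without replacement to the smaller of $B$ and its complement. This gives

$$
\|\theta_B-\theta^*\|_{L^p}\lesssim\frac{\delta\sqrt{\min(M,K-M)}}M\lesssim\delta\Big(\frac1M-\frac1K\Big)^{1/2}.\tag{S1}
$$

*Computing $\theta_B$.* In one *stage*, all members of $B$ make the same list of at most $n$ queries. The results are summed up the tree, one vector per edge per step, and the center sends back a new point. With pipelining, a stage takes $O(n)$ steps.

The first stage uses a grid of at most $\sqrt n$ points in $[-1-1/\mu,1+1/\mu]^d$ with mesh $O(n^{-1/(2d)})$. Each point is queried $\lfloor\sqrt n\rfloor$ times. Each estimate of $g$ has error $O(n^{-1/4})$ in every $L^p$, so the largest error is $O(n^{-1/5})$ in every $L^p$. Select the grid point with the smallest estimated gradient norm. By strong convexity, its distance $e_0$ from $\theta_B$ satisfies $\|e_0\|_{L^p}\lesssim n^{-a_0}$, where $a_0=1/(5d)$.

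Each later stage starts from the current point $z$. It queries $z$ and the $d$ points displaced from $z$ by $n^{-1/4}$ along the axes, each $\lfloor n/(d+1)\rfloor$ times. This estimates $g(z)$ by $\tilde g$ with error $O((nM)^{-1/2})$. Difference quotients estimate $\nabla g(z)$ with error $O(n^{-1/4})$. Both bounds hold in every $L^p$.

Project the matrix estimate, in Frobenius norm, onto the symmetric matrices with spectrum in $[\mu,L]$, and call the result $\tilde H$. The new point $z'=z-\tilde H^{-1}\tilde g$ satisfies

$$
\tilde H(z'-\theta_B)=\{\tilde H-\nabla g(z)\}(z-\theta_B)+\{\nabla g(z)(z-\theta_B)-g(z)\}-\{\tilde g-g(z)\}.
$$

The successive errors therefore obey

$$
\|e_{j+1}\|_{L^p}\lesssim(n^{-1/4}+\|e_j\|_{L^{2p}})\|e_j\|_{L^{2p}}+(nM)^{-1/2}.
$$

By induction, $\|e_j\|_{L^p}\lesssim n^{-(j+1)a_0}+(nM)^{-1/2}$ for each fixed $j$ and all $p$. Since $M\le n^{2A}$, the second term dominates after $\lceil(A+1)/a_0\rceil$ stages.

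*Distribution.* For $2n$ further steps, each node forwards the estimate and the rank of the earliest center it has heard from. Node $k$ ends with the estimate of a ball of size $M\ge V_k(n)$. Together with (S1),

$$
\|z_k-\theta^*\|_{L^p}^2\lesssim\frac1{nV_k(n)}+\delta^2\Big(\frac1{V_k(n)}-\frac1K\Big).
$$

The right side is at most $(T/n)r_k(n)^2$. It is also at most $2/n$, because connectedness gives $V_k(n)\ge\min(n,K)$. This proves (3).

**Part (ii).** Let $m_l=\Theta+\delta U_l$. The coordinates of $\Theta,U_1,\dots,U_K$ are i.i.d., with a smooth density of finite Fisher information supported in $[-1/(4\sqrt d),1/(4\sqrt d)]$. Then $m\in\mathcal M$. The prior is exchangeable, so we may take $m_l$ to be the mean at node $l$.

Put $B=B_k(t)$ and $V=|B|$. Since $Y_u^l=X_u^l-\xi_u^l$, induction on time shows that $X_t^k$ is a function of the seed and the observations at nodes of $B$.

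Fix one coordinate. Let $W$ collect that coordinate of $\Theta$, of all $U_l$, and of all noises $\xi_u^l-m_l$. Its entries are independent with bounded Fisher information. Hence its density $p_W$ satisfies $\mathrm E|\partial_v\log p_W|\le C\|v\|$ for every direction $v$.

We seek a direction that leaves the observations in $B$ unchanged and moves $\bar m$ at unit speed. There are three candidates.

- Raise $\Theta$ by $1$ and lower every noise in $B$ by $1$. Then $\|v\|^2=1+TV$.
- If $\delta>0$ and $V\le K/2$, raise $\Theta$ by $1$, lower $U_l$ by $1/\delta$ for $l\in B$, and divide the direction by $1-V/K$. Then $\|v\|^2\lesssim V/\delta^2$.
- If $\delta>0$ and $K/2<V<K$, raise $U_l$ by $K/\{\delta(K-V)\}$ for $l\notin B$. Then $\|v\|^2\le2KV/\{\delta^2(K-V)\}$.

The best available candidate has $\|v\|\lesssim1/r_k(t)$.

Write $W=W^\perp+av$ with $W^\perp$ orthogonal to $v$. The supremum of the conditional density of $a$ given $W^\perp$ is at most the integral of its absolute derivative. That integral equals $\mathrm E(|\partial_v\log p_W|\mid W^\perp)$, so the supremum has expectation at most $C/r_k(t)$.

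Now condition on the seed and on $W^\perp$ for all $d$ coordinates. This fixes $X_t^k$, while the coordinates of $\bar m$ are independent translates of the variables $a$. The conditional probability in (4) is at most $(2h)^d$ times the product of the $d$ suprema. These suprema are independent, and taking expectations proves (4). ∎

### S2. The coarse correction

A fit with center $z$ and spacing $h$ reproduces the Taylor polynomial of $\nabla F_k$ at $z$ of degree $s-1$. Its noiseless interpolation error $D_k$ therefore satisfies

$$
\|D_k(\theta)\|\lesssim(h+\|\theta-z\|)^s,\qquad\|\nabla D_k(\theta)\|\lesssim(h+\|\theta-z\|)^{s-1}.\tag{S2}
$$

Put $c_k=K^{-1}-w_k$ and $\mathcal E=\sum_kc_k(P_k^\circ-\nabla F_k)$. Then (5) becomes

$$
\hat g-\nabla F=\sum_kw_k(\hat g_k-\nabla F_k)+\mathcal E.\tag{S3}
$$

**LEMMA S1.** *Let $\nu^2=\sum_kc_k^2/n_k$. Then $\mathcal E(\theta^*)=O_p(\nu)$ and $\sup_{\|\theta-\theta^*\|\le b}\|\nabla\mathcal E(\theta)\|=O_p(b+\nu/b)$.*

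PROOF. By (3) with large $p$ and $K\le T^A$, we have $\max_k\|z_k-\theta^*\|\le T^{-0.4}$ with probability tending to one. The point $\theta^*$ is within $T^{-0.4}$ of the boundary of its lattice cell with probability $O(T^{-1/15})$. Hence we may replace every rounded pilot by the lattice point $z^\circ$ nearest to $\theta^*$. This changes the run only on an event of vanishing probability. The point $z^\circ$ is independent of the placement and the data, and we condition on it.

The noise part of $\mathcal E$ is a polynomial in $(\theta-z^\circ)/b$. By independence across clients, its coefficients have second moments $O(\nu^2)$. It contributes $O_p(\nu)$ to the value and $O_p(\nu/b)$ to the derivative.

The remaining part is $\sum_kc_kD_k$. Its derivative is $O(b)$, by (S2) and $\sum_k|c_k|\le2$. The vectors $D_k(\theta^*)$ are a random permutation of fixed vectors of norm $O(b^s)$, and $\sum_kc_k=0$. For $K\ge2$, the variance formula for permutation sums gives

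$$
\mathrm E\Big\|\sum_kc_kD_k(\theta^*)\Big\|^2\le\frac{\sum_kc_k^2}{K-1}\sum_k\|D_k(\theta^*)\|^2\lesssim b^{2s}\sum_kc_k^2\le\nu^2,
$$

since $b^{2s}\le1/T\le1/n_k$. For $K=1$, $\mathcal E=0$. ∎

### S3. Proof of Theorem 2

For large $T$, $|c_k|\le2\gamma/K$ on $\mathcal G$, and $c_k=1/K$ for the at most $\gamma K$ other clients. Hence $\nu^2\lesssim\gamma/N$.

For $k\in\mathcal G$, put $y_k=(\theta^*-z_k)/h$. By (3), $\|y_k\|_{L^p}\lesssim\gamma$ for all $p$. Let $\bar\varepsilon_{k,a}$ be the average noise at $z_k+ha$ in Step 3. Given the placement and the pilots, these averages are independent and centered.

*The value at $\theta^*$.* By (S2), the interpolation errors of the fine fits contribute $O_p(h^s)=o_p(N^{-1/2})$ to (S3). Their noise contributes

$$
\sum_kw_k\bar\varepsilon_{k,0}+\sum_kw_k\sum_a\{\ell_a(y_k)-\ell_a(0)\}\bar\varepsilon_{k,a}.
$$

The second sum has second moment $O(\gamma^2/(Kn))=O(\gamma/N)$.

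In the first sum, replacing $\varepsilon_k(z_k;\xi)$ by $\varepsilon_k(\theta^*;\xi)$ costs $o(N^{-1/2})$ in $L^2$, by Assumption 2.3. The result is an average over a fraction $1-O(\gamma)$ of the observations. It differs from $\bar\varepsilon=N^{-1}\sum_{k,t}\varepsilon_k(\theta^*;\xi_t^k)$ by $O(\sqrt{\gamma/N})$ in $L^2$. With Lemma S1,

$$
\hat g(\theta^*)=\bar\varepsilon+o_p(N^{-1/2}).\tag{S4}
$$

*The derivative.* The weighted noise of the fine fits is a polynomial in $(\theta-\theta^*)/h$ whose coefficients are $O_p((Kn)^{-1/2})$. By (S2), (S3) and Lemma S1,

$$
\sup_{\|\theta-\theta^*\|\le\rho}\|\nabla\hat g(\theta)-H\|=O_p\Big(h+\frac1{h\sqrt{Kn}}+b+\frac\nu b\Big)=o_p(1).\tag{S5}
$$

Here we used $1/(h\sqrt{Kn})\le\gamma^{-3/2}N^{-1/4}\to0$ and $\nu/b\lesssim T^{-1/6}$.

*The zero.* On the ball in (S5), the map $\theta\mapsto\theta-H^{-1}\hat g(\theta)$ has Lipschitz constant $o_p(1)$. It moves $\theta^*$ by $O_p(N^{-1/2})=o_p(\rho)$. With probability tending to one, it thus has a unique fixed point in the ball, at distance $O_p(N^{-1/2})$ from $\theta^*$.

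By (3), $\|\bar z-\theta^*\|=O_p(\min(\gamma h,T^{-0.45}))=o_p(\rho)$, so this fixed point is $\hat\theta$. Equations (S4) and (S5) give the expansion. Lyapunov's theorem gives (2).

*The covariance.* By (S5), $\hat H-H=o_p(1)$. Uniformly over $k\in\mathcal G$, $\hat S_k$ differs from the conditional covariance at $z_k$ by $O(T^{-1/2})$ in $L^1$. That covariance differs from the one at $\theta^*$ by $o(1)$ in $L^1$, by Assumption 2.3 and the Cauchy–Schwarz inequality. Omitting the clients outside $\mathcal G$ changes the average by $O(\gamma)$. Hence $\hat S-S=o_p(1)$, and Slutsky's theorem completes the proof. ∎

### S4. Proofs of Lemma 1, Theorem 3 and Corollary 1

*A local perturbation.* Fix $\iota>0$. Choose a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $|y\zeta'(y)|\le\iota$. This is possible because $\int_0^1dy/y=\infty$. Put $\psi(x)=x_1\zeta(\|x\|)$. Then $\|\nabla\psi\|\le1+\iota$, and near the origin $\nabla\psi$ equals the first unit vector $\mathbf e_1$.

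For $m\in\mathcal M$ and $h\le1$, add to every loss the function

$$
\Delta h\,\psi\Big(\frac{\theta-\bar m}h\Big),\qquad\Delta=c_\iota h^s.
$$

For $1\le j\le s$, its derivative of order $j+1$ is at most $c_\iota\|\nabla^{j+1}\psi\|_\infty$. For every sufficiently small $c_\iota$, the perturbed instance therefore satisfies Assumptions 2.2–2.3. Its minimizer is $\bar m-\Delta\mathbf e_1$. The client gradients there are still $\bar m-m_k$, and $H=S=I$.

Let $\mathrm P_m$ and $\mathrm P_m'$ be the laws of the seed, the placement and the whole run under the two instances. Given the past, the gradients at each step are independent Gaussian vectors with identity covariance. Their means under the two laws differ by $\Delta\nabla\psi((X_t^k-\bar m)/h)$. The chain rule for relative entropy gives

$$
\mathrm{KL}(\mathrm P_m\|\mathrm P_m')\le\tfrac12(1+\iota)^2\Delta^2\sum_{k,t}\mathrm P_m(\|X_t^k-\bar m\|\le h).\tag{S6}
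$$

PROOF OF LEMMA 1. Take any sequence $m\in\mathcal M$ and $h=cN^{-1/(2s)}$. Then $a=\sqrt N\Delta$ is a positive constant. By efficiency, $\sqrt N(\hat\theta-\bar m)$ converges to $\mathcal N(0,I)$ under $\mathrm P_m$ and to $\mathcal N(-a\mathbf e_1,I)$ under $\mathrm P_m'$.

Relative entropy does not increase under measurable maps, and it is lower semicontinuous under weak convergence. Hence $\liminf\mathrm{KL}(\mathrm P_m\|\mathrm P_m')\ge a^2/2$. By (S6), the average in the lemma has lower limit at least $(1+\iota)^{-2}$. Let $\iota\downarrow0$. The proof uses no property of the graph, and it also applies to a deterministic placement. ∎

PROOF OF THEOREM 3. Sufficiency is Theorem 2. Suppose that (V) fails. Then there are $\gamma\in(0,1)$, $c_1>0$ and a subsequence along which at least $c_1K$ clients have $N^{1/s}r_k(\gamma T)^2\ge c_1$.

Take $h=cN^{-1/(2s)}$, with $c$ so small that the right side of (4) is at most $1/2$ for these clients and all $t\le\gamma T$. Under the prior of Theorem 1(ii), the average in Lemma 1 is then at most $1-c_1\lfloor\gamma T\rfloor/(2T)$. This is bounded away from $1$, so no algorithm is efficient. ∎

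PROOF OF COROLLARY 1. For (i), use $V_k(R)\ge\min(R,K)$. For (iii), use $V_k(R)=1$.

For (ii), a ball of radius $R\ge1$ in the torus has size $O(R^D)$, and it has size of order $R^D$ unless it is the whole graph. A ball that is the whole graph gives $r_k^2=1/N=o(N^{-1/s})$. When $\delta=0$, (V) is therefore equivalent to $N^{1/s}=o(T^{D+1})$. When $\delta>0$ is fixed, $N^{1/s}=o(T^D)$ implies (V).

Conversely, let $\delta>0$ be fixed and $K\ge cT^{sD-1}$ along a subsequence. Then $K\ge cT^D$, so $V_k(\gamma T)\le K/2$ for a small fixed $\gamma$. Hence $N^{1/s}r_k(\gamma T)^2\gtrsim\delta^2$, and (V) fails. In all the sufficient cases, $K$ is polynomial in $T$. ∎

### S5. Proof of Theorem 4

Connectedness gives $r_k(R)\lesssim T^{-1/2}$ when $R$ is a fixed multiple of $T$. In particular, all bandwidths below are at most $1$ for large $T$.

**Part (i).** Use the perturbation with $\iota=1$ and $h=h(T)$. By (4), (6) and (S6), the prior mean of the relative entropy is at most

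$$
Cc_\iota^2h^{2s}TK_{\rm eff}(h,T)=Cc_\iota^2.
$$

For small $c_\iota$, some $m$ has relative entropy at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. The two minimizers are $\Delta$ apart, so on one of the two instances the error is at least $\Delta/2$ with probability at least $1/4$.

**Part (iii).** Add $\frac12\theta^\top Z\theta$ to each sample loss, where $Z$ is a fresh symmetric matrix with independent standard normal upper-triangular entries. The risks are unchanged. In the unperturbed instance a query reveals exactly $(\xi,Z)$, so (4) still holds.

Let $Y$ and $G$ be the gradient and the Hessian returned at $X$. Under both instances, the equivalent observation $(Y-GX,G)$ has independent Gaussian entries of unit variance, counting only the upper triangle of $G$. The perturbation shifts its mean by $O(\Delta/h)$, and only when $\|X-\bar m\|\le h$. Thus (S6) holds with $\Delta^2$ replaced by $C\Delta^2/h^2$, and the proof of (i) applies.

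**Part (ii).** Let $c_0=1/(4C_0)$. Compute the pilots with $n=\lfloor c_0T\rfloor$ and the coarse fits with $n_k=\lfloor T/(4Q)\rfloor$. This takes at most $T/2$ steps. Abbreviate $r_k=r_k(c_0T)$, $h=h(c_0T)$ and $K_{\rm eff}=K_{\rm eff}(h,c_0T)$, and set

$$
\sigma_k=\max(h,r_k),\qquad w_k=(h/\sigma_k)^d/K_{\rm eff}.
$$

Since $\sum_kc_k^2\le\sum_kw_k^2\le\min(1,1/K_{\rm eff})$, equation (6) gives $\nu\lesssim\min(T^{-1/2},h^s)$.

Client $k$ draws its remaining queries independently from the density

$$
q_k(x)\propto(1+\|x-z_k\|/\sigma_k)^{-d-1}.
$$

It divides them into $j_0=\lceil\log^2T\rceil$ blocks of sizes $T_j=\lfloor T/\{4(j_0+1-j)^2\}\rfloor$. These sizes sum to less than $T/2$.

Let $\kappa$ be a bounded kernel on the unit ball with integral one and vanishing moments of orders $1,\dots,s-1$. Define

$$
\hat g_{k,j}(\theta)=\frac1{T_j}\sum_{t\in\text{block }j}\frac{h^{-d}\kappa((X_t^k-\theta)/h)}{q_k(X_t^k)}\,Y_t^k.
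$$

Condition on everything before the blocks. For bounded $\theta$, this estimate has mean $\nabla F_k(\theta)+O(h^s)$. Its total variance is at most

$$
CT_j^{-1}(\sigma_k/h)^d(1+\|\theta-z_k\|/\sigma_k)^{d+1}.\tag{S7}
$$

Let $\hat g^{(j)}$ be the estimator (5) built from block $j$. Let $k_*$ minimize $r_k$, and let $\mathcal D$ be the ball of radius $\lambda r_{k_*}$ around $z_{k_*}$. By (3), Markov's inequality and Lemma S1, we can choose $\lambda$ and $C$ so that the following hold together with probability at least $1-\beta/2$:

$$
\theta^*\in\mathcal D,\qquad\|\mathcal E(\theta^*)\|\le Ch^s,\qquad\sup_{\mathcal D}\|\nabla\mathcal E\|\le\frac\mu2,\qquad\sum_kw_k\Big(1+\frac{\|z_k-\theta^*\|}{\sigma_k}\Big)^{d+1}\le C.
$$

The third bound uses $r_{k_*}=o(b)$. On this event, $\|\theta-\theta^*\|\le2\lambda\sigma_k$ for all $\theta\in\mathcal D$ and all $k$. By (S7), the conditional variance of $\hat g^{(j)}(\theta)$ on $\mathcal D$ is at most

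$$
C/(T_jK_{\rm eff})\lesssim(j_0+1-j)^2h^{2s}.
$$

After the final aggregation, start from $\theta_0=z_{k_*}$ and let $\theta_j$ be the projection onto $\mathcal D$ of $\theta_{j-1}-\hat g^{(j)}(\theta_{j-1})/L$. The map $\theta\mapsto\theta-\nabla F(\theta)/L$ contracts by $1-\mu/L$, and block $j$ is conditionally independent of $\theta_{j-1}$. By (S3), the conditional $L^2$ errors $e_j$ of $\theta_j$ satisfy

$$
e_j\le\Big(1-\frac\mu{2L}\Big)e_{j-1}+C(j_0+1-j)h^s.
$$

Since $h^s\ge N^{-1/2}\ge T^{-(A+1)/2}$, the initial error is negligible after $j_0$ iterations, and $e_{j_0}\lesssim h^s$. Take $\hat\theta=\theta_{j_0}$ and apply Markov's inequality. ∎

### S6. Proof of Theorem 5

**Part (i).** If $\gamma T$ is at least the diameter, then $r_k(\gamma T)=N^{-1/2}\le\gamma^3N^{-1/(2s)}$ for every $k$. There is one cluster, with $\theta_B=\theta^*$, and all $c_k$ vanish. Random placement was used only in (S1) and Lemma S1, and both are now trivial.

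**Part (ii).** Suppose that the diameter is at least $cT$ along a subsequence. Put $j=4s$ and $R=\lfloor(\operatorname{diam}-1)/j\rfloor$. Let $J=K^{-1}\mathbf 1\mathbf 1^\top$, and call a $K\times K$ matrix $P$ *local* if $P_{kl}=0$ for $l\notin B_k(R)$.

We claim that every local $P$ satisfies

$$
e:=\|P-J\|_2\ge K^{-1/j}/2.\tag{S8}
$$

Averaging $P$ over the automorphism group preserves locality and does not increase $e$. By transitivity, the averaged matrix has constant row and column sums. So we may assume $P=aJ+E$ with $EJ=JE=0$, $|a-1|\le e$ and $\|E\|_2\le e$. Since $jR$ is less than the diameter, $P^j=a^jJ+E^j$ has a zero entry. Thus $|a|^j/K\le e^j$. If $e\le1/2$, then $|a|\ge1/2$ and (S8) follows. Otherwise (S8) is immediate.

Consider

$$
\Phi(P,\Gamma)=K^{-1}\operatorname{tr}\{(P-J)\Gamma(P-J)^\top\}
$$

for local $P$ and for $\Gamma\succeq0$ with trace $K$. It is convex in $P$ and linear in $\Gamma$, and $\Gamma$ ranges over a compact convex set. Also $\max_\Gamma\Phi=\|P-J\|_2^2$. By the minimax theorem (Sion (1958)) and (S8), some $\Gamma$ has $\inf_P\Phi(P,\Gamma)\ge K^{-2/j}/4$. This infimum is concave in $\Gamma$ and invariant under automorphisms, so $\Gamma$ can be taken invariant.

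Let $U\sim\mathcal N(0,\Gamma)$, with average $\bar U$. Each $U_k$ has variance one, and

$$
\inf_P\Phi(P,\Gamma)=\frac1K\sum_k\operatorname{Var}\big(\bar U\mid U_l,\ l\in B_k(R)\big).
$$

By transitivity all terms in the sum are equal, so each is at least $K^{-2/j}/4$.

Use $d$ independent copies of $\delta U/\log N$ as the coordinates of $m$. Then $m\in\mathcal M$ with probability tending to one. For $t\le\min(R,T)$, condition on the seed, the noises and the means in $B_k(R)$. This fixes $X_t^k$ and leaves $\bar m$ Gaussian. Hence

$$
\mathrm P\big(\|X_t^k-\bar m\|\le N^{-1/(2s)}\big)\lesssim\big(N^{-1/(2s)}K^{1/(4s)}\delta^{-1}\log N\big)^d\longrightarrow0.
$$

Since $\min(R,T)/T$ is bounded away from zero, this contradicts Lemma 1. ∎

## REFERENCES

BERTHIER, R., BACH, F. and GAILLARD, P. (2020). Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. *SIAM J. Math. Data Sci.* **2** 24–47.

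BICKEL, P. J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* **70** 428–434.

BONNERJEE, S., KARMAKAR, S. and WU, W. B. (2025). Sharp Gaussian approximations for decentralized federated learning. arXiv:2505.08125.

CHEN, X., LEE, J. D., TONG, X. T. and ZHANG, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* **48** 251–273.

CHUNG, F. R. K., FABER, V. and MANTEUFFEL, T. A. (1994). An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.* **7** 443–457.

DUCHI, J., RUAN, F. and YUN, C. (2018). Minimax bounds on stochastic batched convex optimization. In *Conference on Learning Theory*.

GU, J. and CHEN, S. X. (2024). Statistical inference for decentralized federated learning. *Ann. Statist.* **52** 2931–2955.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

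JORDAN, M. I., LEE, J. D. and YANG, Y. (2019). Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* **114** 668–681.

LI, X., LEI, Q. and WU, W. B. (2026). Beyond Gaussian calibration: Local inference in decentralized SGD. arXiv:2611.28370.

LIAN, X., ZHANG, C., ZHANG, H. et al. (2017). Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. In *Advances in Neural Information Processing Systems* **30**.

POLYAK, B. T. and JUDITSKY, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** 838–855.

SALEHKALEYBAR, S., SHARIFNASSAB, A. and GOLESTANI, S. J. (2021). One-shot federated learning: Theoretical limits and algorithms to achieve them. *J. Mach. Learn. Res.* **22**. arXiv:1905.04634.

SÄRNDAL, C.-E., SWENSSON, B. and WRETMAN, J. (1992). *Model Assisted Survey Sampling*. Springer, New York.

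SCAMAN, K., BACH, F., BUBECK, S., LEE, Y. T. and MASSOULIÉ, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *International Conference on Machine Learning*.

SION, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

TAKEZAWA, Y., KOLOSKOVA, A. and STICH, S. U. (2026). Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154.

VENTER, J. H. (1967). An extension of the Robbins–Monro procedure. *Ann. Math. Statist.* **38** 181–190.

VERSINI, L., MANGOLD, P. and DIEULEVEUT, A. (2026). Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021.

VOGELS, T., HENDRIKX, H. and JAGGI, M. (2022). Beyond spectral gap: The role of the topology in decentralized learning. In *Advances in Neural Information Processing Systems* **35**.

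ZHANG, Y., DUCHI, J. C. and WAINWRIGHT, M. J. (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* **14** 3321–3363.
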